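# Short Proofs of the Interface Theorems for Hybrid's Binder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid represents variable binding by an operator LAM on functions, defined over de Bruijn syntax and accompanied by a predicate abstr that recognizes the syntactic functions. Martin and Felty proved that LAM S = LAM T implies S = T whenever at least one of S and T satisfies abstr, and they characterized abstr without mentioning de Bruijn indices. We give short, complete proofs of both results, with their definitions and hypotheses unchanged. Injectivity comes from one equation that recovers a syntactic function from its de Bruijn body. The difficult step of the characterization, that a binary function which is syntactic in each argument is jointly syntactic, is reduced to evaluation at two free variables. The proofs have not been machine-checked.

## 1 Introduction

Hybrid [1] provides higher-order abstract syntax (HOAS) inside Isabelle/HOL. A binding construct is written LAM S, where S is a function from terms to terms, and the definition of LAM translates S into de Bruijn syntax. Only some functions describe syntax, and a predicate abstr picks them out. A user who wants to forget the translation needs to know when LAM can be cancelled and which functions satisfy abstr.

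Martin and Felty [8] answer both questions. Their injectivity theorem, which goes back to their work with Momigliano [10], needs an abstr premise on only one side of the equation. Their characterization of abstr rests on a result about binary functions whose proof they leave out, describing it as long and dependent on several lemmas.

We prove all of these results from the definitions, using two observations. First, a syntactic function can be read back from its translation. This removes the need to compare two functions inductively, and it also shows that the translation is well formed. Second, a syntactic function whose values do not all have the same root symbol is the identity. If one slice of a binary function is the identity and all slices are syntactic, then two test arguments force every parallel slice to be the identity too.

Sect. 2 states the results, and Sects. 3 and 4 recall the definitions. Injectivity is proved in Sect. 5 and the characterization in Sect. 6. Sect. 7 compares the proofs with earlier ones and identifies the borrowed ideas.

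## 2 An Abstract View of the Results

Hybrid's type *expr* has constants CON a, free variables VAR n for n ∈ ℕ, an error term ERR, an application that we write s · t, and the binder

> LAM :: (*expr* ⇒ *expr*) ⇒ *expr*.

We abbreviate LAM (λy. s) to LAM y. s. As in Isabelle/HOL, the logic is classical and equality of functions is extensional.

Binary functions will take pairs as arguments. The *row* of F at x is λy. F(x, y), and its *column* at y is λx. F(x, y). A *slice* is a row or a column.

Let S, T, Y :: *expr* ⇒ *expr* and W :: *expr* × *expr* ⇒ *expr*. We prove the following statements, which are Theorem 16 and Lemmas 19, 20 and 21 of [8], in that order.

- **Injectivity** (Theorem 10). If LAM S = LAM T and at least one of S and T satisfies abstr, then S = T.
- **Slices** (Theorem 12). W satisfies abstr₂, the binary version of abstr, exactly when all its slices satisfy abstr.
- **The LAM rule** (Theorem 15). If all rows of W satisfy abstr, then λx. LAM y. W(x, y) satisfies abstr exactly when all columns of W do.
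- **Characterization** (Theorem 16). Y satisfies abstr exactly when it is the identity, a constant function with value CON a, VAR n or ERR, a pointwise application of two functions satisfying abstr, or λx. LAM y. W(x, y) for a W whose slices all satisfy abstr.

## 3 De Bruijn syntax and the type "expr"

The definitions in this section and the next are those of [8], in lighter notation.

**Definition 1.** The type *dB* is freely generated by

> t ::= CON a | VAR n | ERR | BND j | t · t | ABS t,

where a ranges over a given type of constants and n, j ∈ ℕ. Terms of the first four forms are *atoms*. The *head* of an atom is the atom itself, the head of s · t is the symbol ·, and the head of ABS t is the symbol ABS.

In particular, VAR 0 and VAR 1 have different heads. The *depth* of an occurrence in a term is the number of ABS nodes above it.

**Definition 2.** A term *has level i* if every occurrence of BND j at depth d satisfies j < i + d. A function into *dB* has level i if all its values do. Terms of level 0 are *proper*.

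Level i implies level i + 1. An atom has level i unless it is BND j with j ≥ i. The term s · t has level i exactly when s and t do, and ABS t has level i exactly when t has level i + 1.

The type *expr* is a copy of the set of proper terms, and we identify it with that set. Its operators CON, VAR, ERR and · are then the constructors of *dB*. We write id for the inclusion of *expr* in *dB*. The coercion in the other direction is written ⌊t⌋. It satisfies ⌊t⌋ = t for proper t, and nothing is assumed about its value on other terms.

## 4 Definition of "abstr" and "LAM"

Consider functions into *dB* with domain *expr* or *expr* × *expr*. Constructors act on them pointwise: F₁ · F₂ is λp. F₁ p · F₂ p, and ABS F₁ is λp. ABS (F₁ p). An atom c also denotes the constant function with value c.

**Definition 3.** A function is *ordinary* if all its values have the same head.

Equivalently, it has one of the shapes c, F₁ · F₂ or ABS F₁, which is how [8] phrases the definition. The shape and its components are unique. At any fixed argument, the components have smaller values than the function itself. We may therefore use recursion and *induction on a function*, with these three shapes and the non-ordinary functions as the four cases.

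The inclusion id and the projections fst and snd are not ordinary, since they take the values VAR 0 and VAR 1.

**Definition 4.** The predicates Abstr and Abstr₂ and the translation Lbind are given by this table.

| Shape of F | Abstr F (F unary) | Abstr₂ F (F binary) | Lbind i F (F unary) |
|---|---|---|---|
| atom c | true | true | c |
| F₁ · F₂ | Abstr F₁ ∧ Abstr F₂ | Abstr₂ F₁ ∧ Abstr₂ F₂ | Lbind i F₁ · Lbind i F₂ |
| ABS F₁ | Abstr F₁ | Abstr₂ F₁ | ABS (Lbind (i+1) F₁) |
| not ordinary | F = id | F = fst ∨ F = snd | BND i |

**Definition 5.** The predicates abstr and abstr₂ are the restrictions of Abstr and Abstr₂ to *expr*-valued functions. For S :: *expr* ⇒ *expr*,

> LAM S = ⌊ABS (Lbind 0 S)⌋ if abstr S, and LAM S = ERR otherwise.

**Lemma 6** (constants). *For every term t and every i, we have Abstr (λx. t) and Lbind i (λx. t) = t.*

**Proof.** Use induction on t, for all i. A constant function is ordinary and its components are constant. Hence only the first three lines of the table apply, and they return true and rebuild t, respectively. ∎

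This lemma is not needed until Sect. 6.

## 5 Injectivity of "LAM"

We undo Lbind with the usual instantiation of an index.

**Definition 7.** For y :: *expr*, the term inst i y t is obtained from t by replacing each occurrence of BND (i + d) at depth d with y.

Thus inst i y sends BND i to y, fixes all other atoms and distributes over application. It also satisfies inst i y (ABS t) = ABS (inst (i+1) y t).

**Lemma 8** (recovery). *If S :: expr ⇒ dB has level i and satisfies Abstr, then for every y :: expr,*

> inst i y (Lbind i S) = S y.

**Proof.** Use induction on S, for all i.

- If S is not ordinary, then S = id and both sides are y.
- If S is an atom c, then c ≠ BND i because c has level i. Both sides are c.
- If S = S₁ · S₂, both sides distribute over the application, and the induction hypothesis applies to S₁ and S₂.
- If S = ABS S₁, then S₁ has level i + 1. The left side is ABS (inst (i+1) y (Lbind (i+1) S₁)), which is ABS (S₁ y) by the induction hypothesis. ∎

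The same equation removes the coercion from Definition 5.

**Corollary 9.** *If abstr S, then LAM S = ABS (Lbind 0 S).*

**Proof.** Fix any y :: *expr*. An occurrence of BND j at depth d in Lbind 0 S with j > d would be left in place by inst 0 y. By Lemma 8 it would then occur at depth d in S y, which is impossible since S y is proper. So Lbind 0 S has level 1, and ABS (Lbind 0 S) is proper. ∎

**Theorem 10** (injectivity of LAM). *If LAM S = LAM T, and abstr S or abstr T, then S = T.*

**Proof.** By symmetry, assume abstr S. By Corollary 9 the common value has the form ABS t. It is not ERR, so abstr T holds as well, and Corollary 9 gives Lbind 0 S = t = Lbind 0 T. By Lemma 8, S y = inst 0 y t = T y for every y. ∎

## 6 Characterizing "abstr"

Call F :: *expr* × *expr* ⇒ *dB* *separately syntactic* if all its slices satisfy Abstr. By the last line of the table, each slice of such a function is either ordinary or equal to id. The next proof uses nothing else about Abstr.

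**Lemma 11** (projections). *A separately syntactic function that is not ordinary is fst or snd.*

**Proof.** If every slice of F were ordinary, then F(x, y), F(x, y′) and F(x′, y′) would always have the same head, and F would be ordinary. So some slice is id. Exchanging the two arguments if necessary, assume that it is the row at x₀.

Choose two distinct terms u and v of the form VAR n, both different from x₀. The column at u sends x₀ to u, so it is not id and must be ordinary. Since it takes the atom u as a value, it is constantly u. Likewise the column at v is constantly v.

Every row therefore takes both values u and v, whose heads differ. Hence every row is id, that is, F = snd. ∎

**Theorem 12** (slices). *A function F :: expr × expr ⇒ dB satisfies Abstr₂ if and only if it is separately syntactic. In particular, an expr-valued W satisfies abstr₂ if and only if all its slices satisfy abstr.*

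**Proof.** Use induction on F. If F is an atom, both conditions hold.

If F is F₁ · F₂ or ABS F₁, then each slice has that same shape, with the corresponding slices of the components of F as its components. Each of the two conditions therefore holds of F exactly when it holds of all components of F, and the induction hypothesis applies.

If F is not ordinary, Abstr₂ F says that F is a projection. This follows from the other condition by Lemma 11. Conversely, the slices of a projection are id or constant, so they satisfy Abstr by Definition 4 and Lemma 6. ∎

It remains to see what happens when one argument of a binary function is bound. Write

> Bᵢ F = λx. Lbind i (λy. F(x, y)).

The table, together with Lemma 6 in the case of fst, gives

> Bᵢ fst = id,  Bᵢ snd = BND i,  Bᵢ c = c for an atom c,  (1)
>
> Bᵢ (F₁ · F₂) = Bᵢ F₁ · Bᵢ F₂,  Bᵢ (ABS F₁) = ABS (Bᵢ₊₁ F₁).  (2)

**Lemma 13** (binding one argument).

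*(a) If Abstr₂ F, then Abstr (Bᵢ F).*

*(b) If Abstr G and G has level i + 1, then G = Bᵢ F for some F of level i with Abstr₂ F.*

**Proof.** (a) Use induction on F, for all i. The right sides in (1) satisfy Abstr by definition, and those in (2) do so by the induction hypothesis.

(b) Use induction on G, for all i, reading the same equations from right to left.

- For G = id take fst, and for G = BND i take snd. The projections have proper values, so they have level i.
- Any other atom of level i + 1 has level i, and we take that atom.
- For G = G₁ · G₂ take F₁ · F₂, where F₁ and F₂ come from the induction hypothesis.
- For G = ABS G₁, the function G₁ has level i + 2. The induction hypothesis gives G₁ = Bᵢ₊₁ F₁ with F₁ of level i + 1 and Abstr₂ F₁. Take ABS F₁. ∎

**Lemma 14** (the binder case). *For Y :: expr ⇒ expr, the following are equivalent:*

*(i) abstr Y holds and every value of Y has head ABS;*

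*(ii) Y = λx. LAM y. W(x, y) for some separately syntactic, expr-valued W.*

**Proof.** If W is separately syntactic and *expr*-valued, then Corollary 9, applied to each row, gives

> (λx. LAM y. W(x, y)) = ABS (B₀ W).  (3)

The right side satisfies Abstr by Theorem 12 and Lemma 13(a). Thus (ii) implies (i).

Given (i), we have Y = ABS G, where Abstr G holds and G has level 1. By Lemma 13(b), G = B₀ W for some W of level 0 with Abstr₂ W. This W is *expr*-valued, and it is separately syntactic by Theorem 12. Now (3) gives (ii). ∎

The last two results follow without further induction.

**Theorem 15** (the LAM rule). *Suppose that every row of W :: expr × expr ⇒ expr satisfies abstr. Then*

> abstr (λx. LAM y. W(x, y)) ⟺ ∀y. abstr (λx. W(x, y)).

**Proof.** If the right side holds, W is separately syntactic, and Lemma 14 gives the left side.

Suppose the left side holds. Every term LAM y. W(x, y) has head ABS by Corollary 9. Lemma 14 therefore provides a separately syntactic W′ such that LAM y. W(x, y) = LAM y. W′(x, y) for all x. By Theorem 10, W and W′ have the same rows. So W = W′, and the columns of W satisfy abstr. ∎

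**Theorem 16** (characterization of abstr). *A function Y :: expr ⇒ expr satisfies abstr if and only if one of the following holds:*

1. *Y = λx. x;*
2. *Y is λx. CON a for some a, λx. VAR n for some n, or λx. ERR;*
3. *Y = λx. S x · T x, where abstr S and abstr T;*
4. *Y = λx. LAM y. W(x, y), where every row and column of W satisfies abstr.*

**Proof.** These are the four lines of the table for Abstr, specialized to a function with proper values. The non-ordinary line gives case 1. The atom line gives case 2, because BND j is not proper. The application line gives case 3, because both components of a proper application are proper. The ABS line gives case 4 by Lemma 14. ∎

## 7 Conclusion

The injectivity proofs of Felty and Momigliano [6, MC-Lemma 5] and of Martin and Felty [8, Lemma 15] use an induction about two functions with equal translations, in which the shapes of the two must be matched. The proof in [8] also uses, as a separate fact, that ABS (Lbind 0 S) is proper. Here Lemma 8, a four-case calculation about one function, supplies both facts at the cost of defining inst.

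The larger saving is in the characterization. The long argument omitted from [8] is replaced by Lemma 11 and the induction in Theorem 12, which involve no levels, no substitution and no use of Lbind. The LAM rule and the characterization then share Lemma 14, and the converse direction of the LAM rule follows from injectivity. These comparisons are with the accounts in [6, 8]. We have not compared our proofs with those in Martin's thesis [7] or its Isabelle scripts, and we make no claim about the length of a formalization.

Several ingredients come from earlier work. The definitions and the induction on the common shape of a function's values are due to [1, 8]. Instantiation already appears in the original Hybrid theory files [1], and it is the opening operation of locally nameless syntax [3]. The view of a syntactic function as substitution into a body is found in Barzilay and Allen [4] and in Capretta and Felty [5]; Lemma 8 applies that view to Hybrid's recursive definitions. Lemma 13(a) corresponds to the rule for biAbstr of Momigliano, Ambler and Crole [9]. Lemma 13(b) is a version, with one extra argument, of the surjectivity of lbind [6, MC-Lemma 7].

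Outside Hybrid, the closest argument we know to Lemma 11 and Theorem 12 is that of Arnold, Cégielski, Grigorieff and Guessarian [2, Propositions 4.5 and 4.6]. They show that congruence-preserving functions on binary trees over at least three letters are polynomial, also by descending through a common shape to a constant or a projection. Their hypothesis concerns congruences rather than slices, and their results are not used here.

Transcribing the present proofs into Isabelle/HOL is left for future work. It would require no change to Hybrid's existing definitions.
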